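# Fair and Thrifty Voting Requires Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must voters say before a lottery over $m$ alternatives can be guaranteed to treat every group proportionally? We answer this question, up to polylogarithmic factors, for ballots of arbitrary format. In a single round, an $\alpha$-approximation to proportional fairness or to the core takes $\tilde\Theta(1+m/\alpha^2)$ bits *per voter*, and a polynomially large electorate does not help. With $O(\log m)$ rounds, the $n$ voters can share this load, and the optimum falls to $\tilde\Theta(1+m/(\alpha^2n))$ bits. No constant number of rounds achieves this saving: polylogarithmic ballots require $\Omega(\log\log m)$ rounds. Fairness thus differs sharply from utilitarian welfare, which a large electorate can nearly maximize with one round of logarithmic ballots.

## 1 Introduction

Civic platforms and participatory budgeting ask large populations to choose among many proposals. Each participant supplies only a little information, yet the outcome is expected to serve minorities as well as the majority.

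Mandal, Procaccia, Shah and Woodruff [1] studied the first of these constraints by letting the designer choose the ballot format and charging only for its length. For utilitarian welfare, the resulting tradeoff is understood up to logarithmic factors. Distortion $d$ takes $\tilde\Theta(m/d)$ bits per voter with deterministic elicitation and $\tilde\Theta(m/d^3)$ bits with randomized elicitation [1, 2]. Large electorates are easier still. If each voter names one alternative, drawn in proportion to her values, then the plurality winner is nearly optimal [3].

Welfare maximization, however, may ignore 49% of the voters. The standard remedies are the *core* and the stronger *proportional fairness* [4, 5], which give each group an influence commensurate with its size. Full rankings yield a $\Theta(\log m)$ approximation to both [4], but they cost $\Theta(m\log m)$ bits.

There is a natural obstacle to doing better. Fairness depends on what the *underserved* voters want, and who is underserved depends on the outcome. A voter who speaks only once may not know which of her opinions matter. This points to the personalized and adaptive questions that Mandal et al. [1] proposed for future study. We therefore ask:

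*How many bits must each voter send for the outcome to be fair, and can a cleverly designed ballot take the place of interaction?*

### 1.1 Our Results

Table 1 gives the optimal ballot length for $\alpha$-proportional fairness. The lower bounds apply even to approval preferences, and to an axiom much weaker than the $\alpha$-core.

| Elicitation | Bits per voter | Upper bound | Lower bound |
|---|---|---|---|
| Deterministic, one or more rounds | $\tilde\Theta(m/\alpha)$ | Theorem 1 | Theorem 3 |
| Randomized, one round | $\tilde\Theta(1+m/\alpha^2)$ | Theorem 1 | **Theorem 5** |
| Randomized, $\lceil\log m\rceil$ or more rounds | $\tilde\Theta(1+m/(\alpha^2n))$ | Theorem 2 | Theorem 4 |

Table 1: The communication-fairness frontier for $18\le\alpha<m$ and $n\ge C\alpha\log^5(mn)$. The tilde hides powers of $\log(mn)$.

Our main result is the one-round lower bound. Suppose that $n\ge m$ is polynomial in $m$ and that ballots have polylogarithmic length. Then the best approximation in one round is $\tilde\Theta(\sqrt m)$, even if every voter receives her own randomized question. In contrast, $\lceil\log m\rceil$ rounds, in each of which every voter names one alternative, give a constant approximation.

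Our second main result, Theorem 6, shows that a few extra rounds do not remove this gap. For $n\ge m$, every $T$-round rule with $k$ bits per voter and approximation $\alpha$ satisfies
$$\alpha\,(k+\log(mn))\ \ge\ m^{\Omega(8^{-T})}.$$

### 1.2 Related Work

Ebadian et al. [4] study proportional fairness under ranked ballots. Anshelevich et al. [6, Open Problem 5] ask for communication tradeoffs beyond those of [1, 2]. We know of no earlier lower bound for proportional fairness under unrestricted ballots. The set-disjointness argument of [1] adapts to it (Theorem 4), but becomes vacuous when $n\ge m$.

The closest work in social choice is by Halpern et al. [7], who use profiles with matching low-order marginals to show that non-adaptive algorithms need $\Omega(m^{11})$ queries to find a committee with justified representation; see also [8]. Their queries reveal approvals on a few prescribed candidates. Our ballots can depend on a voter's entire valuation, so we must prove that low-order marginals are all that a short ballot can usefully convey.

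Interaction is known to be necessary for allocating private goods efficiently [9, 10]. Dagan and Feldman [11] prove one-round lower bounds for distributed learning by combining Fourier analysis with moment-matched mixtures of product distributions, and we share that approach. Hiding one layer per round is familiar from adaptive submodular maximization [12].

Several of our tools come from elsewhere:

- The interactive rule is a sampled form of Cover's update [13], whose convergence is studied in [14, 15]. The averaging argument follows Cohen et al. [16].
- Lemma 1 interpolates at squares, as in Špalek's dual polynomial for OR [17].
- Lemma 3 combines the decomposition of Göös et al. [18] with a level-$d$ inequality. Fei, Minzer and Wang [19] used such a combination in streaming.
- Lemma 2 is a weak form of an inequality of Keller, Lifshitz and Marcus [20]. We prove it directly by iterating Rosenthal's inequality, as in [21].

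## 2 Model

There is a set $A$ of $m\ge2$ alternatives and a set $[n]$ of voters. Logarithms are to base 2, and $L=\log(mn)$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

**Valuations:** Voter $i$ has a valuation $v_i:A\to\mathbb R_{\ge0}$ with $\sum_av_i(a)=1$. Her value for a lottery $p$ is $v_i(p)=\sum_ap(a)v_i(a)$. She *approves* a nonempty set $S_i$ if $v_i$ is uniform on $S_i$.

**Fairness:** Define
$$g_a(p)=\frac1n\sum_{i}\frac{v_i(a)}{v_i(p)},$$
where $0/0=0$ and $x/0=\infty$ for $x>0$. For $\alpha\ge1$, a lottery $p$ is

1. *$\alpha$-proportionally fair* if $g_a(p)\le\alpha$ for all $a$;
2. in the *$\alpha$-core* if there are no nonempty group $G$ and lottery $p'$ such that $\frac{|G|}{n}v_i(p')>\alpha v_i(p)$ for all $i\in G$;
3. *$\alpha$-representative*, on an approval profile, if every nonempty group $G$ with a commonly approved alternative has a member with $p(S_i)\ge|G|/(\alpha n)$.

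Each property implies the next. A group that blocks with $p'$ forces $\sum_ap'(a)g_a(p)>\alpha$. A group that violates the third property blocks with its common alternative.

**Voting rule:** A rule may depend on $n$ and $m$, and has a public random string. In each of $T$ rounds, its *elicitation rule* gives every voter a query, which is a map from valuations to bit strings of a specified length. The query may depend on her identity, the random string, and all responses from earlier rounds. This subsumes private coins. Elicitation is *deterministic* if the queries ignore the random string.

The *aggregation rule* chooses a winner from the responses and the random string. The rule has *budget* $k$ if no voter ever sends more than $k$ bits in total. This is a hard cap, whereas the formal cost in [1] averages over the choice of query.

A rule has one of the fairness properties if the distribution of its winner has that property on every applicable profile. Our lower bounds also cover rules that announce an $\alpha$-proportionally fair lottery with probability at least $1/2$. By convexity of $g_a$, sampling from the announced lottery is then $2\alpha$-proportionally fair.

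## 3 Upper Bounds

All proofs appear in the supplementary material below.

### 3.1 One Round

The uniform lottery takes care of alternatives that a voter values only slightly. Our first rule asks about her other alternatives, but only those on a common random shortlist.

**ALGORITHM 1:** SHORTLIST$_\beta$, where $\beta\ge1$

**Elicitation Rule:**
- Put each alternative in a public set $R$ independently with probability $1/\beta$.
- Voter $i$ lists every $a\in R$ with $v_i(a)>\beta/m$. For each, she reports $\hat v_i(a)$, her value rounded down to a power of two.
- If her list would have more than $1+2m/\beta^2$ entries, she submits an empty list.

**Aggregation Rule:**
- Set unreported values to zero. Let $\hat p$ maximize $\sum_i\ln\hat v_i(\hat p)$, summing over voters with nonempty lists.
- Draw the winner from an equal mixture of $\hat p$ and the uniform lottery on $A$.

**Theorem 1.** *SHORTLIST$_\beta$ is $18\beta$-proportionally fair and has budget $O((1+m/\beta^2)\log m)$. Its deterministic version, with $R=A$ and no limit on list length, is $6\beta$-proportionally fair and has budget $O((m/\beta)\log m)$.*

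### 3.2 Many Rounds

With interaction, the voters can draw up the shortlist themselves and then adjust a tentative lottery.

**ALGORITHM 2:** REVISE$_{j,T}$, where $j,T\in\mathbb N$

**Elicitation Rule:**
- In round 1, voter $i$ names $j$ independent draws from $v_i$. Let $R$ be the set of named alternatives, and let $p_1$ be uniform on $R$.
- In round $l+1\le T$, she names $j$ independent draws from the distribution $a\mapsto p_l(a)v_i(a)/v_i(p_l)$.
- If $a\in R$ is named $X_a$ times in that round, set $p_{l+1}(a)=(X_a+1)/(nj+|R|)$.

**Aggregation Rule:**
- Draw the winner from an equal mixture of $\bar p=\frac1T\sum_lp_l$ and the uniform lottery on $A$.

**Theorem 2.** *REVISE$_{j,T}$ has budget $jT\lceil\log m\rceil$ and is $\alpha$-proportionally fair for*
$$\alpha=\max\Big\{8m^{1/T},\ 4\sqrt{m^{1+1/T}/(nj)}\Big\}.$$

Two choices of parameters are of particular interest.

- Taking $T=\lceil\log m\rceil$ and $j=\lceil32m/(\alpha^2n)\rceil$ achieves any $\alpha\ge16$ with budget $O((1+m/(\alpha^2n))\log^2m)$.
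- When $n\ge m$, taking $j=1$ achieves $\alpha=8m^{1/T}$ for every $T$.

## 4 Direct Lower Bounds for Unlimited Interaction

Without randomized elicitation, extra rounds are of little use.

**Theorem 3.** *If $n\ge C\alpha\log m$, then every $\alpha$-representative rule with deterministic elicitation and budget $k$ has $k+1=\Omega(m/\alpha)$.*

With randomization, the reduction of [1] shows that REVISE is optimal up to logarithmic factors.

**Theorem 4.** *If $n\ge C\alpha$, then every $\alpha$-representative rule with budget $k$ has $nk+1=\Omega(m/\alpha^2)$.*

Some condition on $n$ is needed, because random dictatorship is $n$-proportionally fair.

## 5 Lower Bounds Through Hidden Coalitions

### 5.1 One Round

**Theorem 5.** *If $n\ge C\alpha L^5$, then every one-round $\alpha$-representative rule with budget $k$ satisfies*
$$k+L=\Omega\left(\frac{m}{\alpha^2L^4}\right).$$

The hard instance hides $q\approx\alpha$ special alternatives among random approvals. A sizable coalition shares one of them. The remaining voters approve many special alternatives, in a pattern that makes all low-order statistics independent of which one the coalition shares.

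A voter who knew the special alternatives could easily reveal that she approves few of them, and name those. In one round she does not know them. We show that a ballot much shorter than $m/q^2$ bits conveys only their low-order statistics.

### 5.2 Few Rounds

**Theorem 6.** *If $n\ge m$, then every $T$-round $\alpha$-representative rule with budget $k$ satisfies*
$$\alpha(k+L)\ge m^{c/8^T}.$$
*In particular, if $\alpha$, $k$ and $\log n$ are polylogarithmic in $m$, then $T=\Omega(\log\log m)$.*

Here we hide a chain $D_0\supset D_1\supset\dots\supset D_{T+1}$, and a representative lottery must put substantial weight on $D_{T+1}$. For each level $l$, a small subpopulation cancels the low-order traces of all deeper levels. As a result, round $l$ reveals essentially nothing beyond $D_l$.

## 6 Discussion

For fairness, personalized questions give at most a polylogarithmic saving in one round: SHORTLIST asks everyone the same question and nearly matches Theorem 5. Adaptive questions can give an exponential saving.

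Two questions remain open. *How many rounds are needed with polylogarithmic ballots?* We have placed the answer between $\Omega(\log\log m)$ and $O(\log m)$. *Does the one-round frontier change if only the expected ballot length is limited?* Our proof of Theorem 5 uses the hard cap.

---

# Supplementary Material

Throughout, $p$ denotes the distribution of the rule's winner on the profile at hand.

## A Upper Bounds

**Proof of Theorem 1.** A list entry takes $O(\log m)$ bits, and a voter has fewer than $m/\beta$ values above $\beta/m$. This gives both budgets.

Fix $a$, and let $E_i$ be the event that voter $i$ lists $a$. First-order optimality of $\hat p$ in the direction of $a$ gives $\sum_{i:E_i}\hat v_i(a)/\hat v_i(\hat p)\le n$. Since $\hat v_i\le v_i$, and $v_i(a)\le2\hat v_i(a)$ on $E_i$,
$$\frac1n\sum_{i:E_i}\frac{v_i(a)}{v_i(\hat p)}\le2\cdot\mathbf 1[a\in R].\tag{1}$$

Every voter has $v_i(p)\ge1/(2m)$. Hence the voters with $v_i(a)\le\beta/m$ contribute at most $2\beta$ to $g_a(p)$. In the deterministic version, (1) shows that the others contribute at most $4$.

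In the randomized version, consider a voter with $v_i(a)>\beta/m$. Given $a\in R$, her expected number of other eligible entries is at most $m/\beta^2$. Markov's inequality gives $\Pr[E_i]\ge1/(2\beta)$. By Cauchy–Schwarz,
$$\frac1{4\beta^2}\le\mathbb E[v_i(\hat p)]\;\mathbb E\Big[\frac{\mathbf 1_{E_i}}{v_i(\hat p)}\Big]\le2v_i(p)\;\mathbb E\Big[\frac{\mathbf 1_{E_i}}{v_i(\hat p)}\Big].$$
By (1), these voters contribute at most $8\beta^2\cdot2/\beta=16\beta$. ∎

**Proof of Theorem 2.** Each $p_l$ has full support on $R$, which contains every voter's nominees, so $v_i(p_l)>0$. Condition on $R$ and fix $a\in R$.

Given the past, the count $X_a$ in round $l+1$ is a sum of independent Bernoulli variables. Its mean is $\lambda=nj\,p_l(a)g_a(p_l)$, so
$$\mathbb E\frac1{X_a+1}=\int_0^1\mathbb E z^{X_a}\,dz\le\int_0^1e^{-\lambda(1-z)}dz\le\frac1\lambda.$$
As $|R|\le nj$, the ratio $p_l(a)g_a(p_l)/p_{l+1}(a)$ has conditional expectation at most $2$. Now
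$$\prod_{l=1}^Tg_a(p_l)=\frac{p_T(a)g_a(p_T)}{p_1(a)}\prod_{l=1}^{T-1}\frac{p_l(a)g_a(p_l)}{p_{l+1}(a)},$$
and $p_T(a)g_a(p_T)\le1$. The product therefore has expectation at most $m2^T$.

The function $g_a$ is a sum of log-convex functions, so it is log-convex. Thus $g_a(\bar p)\le\prod_lg_a(p_l)^{1/T}$, and Jensen's inequality gives $\mathbb E[g_a(\bar p)\mid R]\le2m^{1/T}$.

Now remove the conditioning. Let $w=\frac1n\sum_iv_i(a)$, which we may assume is positive. Then
$$\pi:=\Pr[a\in R]\ge1-e^{-njw}\ge\tfrac12\min\{1,njw\}.$$
Coordinatewise, $p\ge\frac\pi2\mathbb E[\bar p\mid a\in R]$. By convexity,
$$g_a(p)\le 4m^{1/T}/\pi\le8m^{1/T}\max\{1,1/(njw)\}.$$
The uniform component gives $g_a(p)\le2mw$. If $njw\ge1$, use the first bound. Otherwise, use the geometric mean of the two. ∎

## B Direct Lower Bounds

We use the standard rectangle property. Fix the random string. The profiles that produce a given partial or complete transcript form a product $F_1\times\dots\times F_n$. When the other voters are fixed, at most $2^k$ sets $F_i$ can occur. So if the voters are independent with law $P$, they remain independent given the transcript, and
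$$\Pr[P(F_i)<\beta]\le2^k\beta\qquad\text{for all }\beta>0.\tag{2}$$

**Proof of Theorem 3.** Let $q=\lceil97\alpha\rceil$ and $s=\lfloor m/q\rfloor$. It suffices to refute $s\ge k+3$.

Identify $sq$ of the alternatives with $[s]\times[q]$. Each voter independently draws a uniform $x\in[q]^s$ and approves the pairs $(b,x_b)$. By a Chernoff bound, with probability at least $1-1/q$ no alternative has more than $2n/q$ approvals. Hence $\mathbb E[\frac1n\sum_ip(S_i)]\le3/q$.

The transcript determines $p$. Call voter $i$ *open* if $|F_i|\ge2^{-k-2}q^s$ and the mean of $p(S_i)$ over $F_i$ is at most $12/q$. By (2) and Markov's inequality, some transcript has at least $n/2$ open voters. Fix such a transcript.

For an open voter, let $Y_i\subseteq F_i$ consist of the inputs with $p(S_i)\le24/q$. Then $|Y_i|\ge2^{-k-3}q^s\ge(q/2)^s$. By the AM–GM inequality, the $s$ coordinate projections of $Y_i$ have average size at least $q/2$. So at least half of the $sq$ alternatives are approved by some input in $Y_i$.

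By averaging, one alternative is approved by an input in $Y_i$ for at least $n/4$ open voters. Give them these inputs. The transcript does not change, so representativeness requires $24/q\ge1/(4\alpha)$, which is false. ∎

**Proof of Theorem 4.** We use Theorem 5 of [1]. Suppose that $t$ players hold $s$-element subsets of $[m]$, where $m\ge3st/2$. The sets are either pairwise disjoint, or share one element and are otherwise disjoint. Distinguishing these cases with sufficiently small constant error takes $\Omega(s)$ bits on a blackboard.

Take $t=16\lceil\alpha\rceil$ and $s=\lfloor2m/(3t)\rfloor$; the claim is trivial if $s=0$. Each player simulates at least $n/(2t)$ voters who approve her set.

If there is a common element $a^*$, then at least half of the players have $p(S\setminus\{a^*\})\le2/t$. They simulate at least $n/4$ voters, so $p(a^*)\ge1/(4\alpha)-2/t\ge1/(8\alpha)$.

Run the rule $O(\alpha)$ times, and each time let two players say whether they hold the winner. This distinguishes the two cases. Hence $O(\alpha)(nk+2)=\Omega(m/\alpha)$. ∎

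## C The One-Round Lower Bound

### C.1 Two analytic lemmas

**Lemma 1.** *For each $t\ge1$ there are nonzero $\lambda_1,\dots,\lambda_t\in[-2,2]$ such that $Q(0)=\sum_i\lambda_iQ(yi^2/t^2)$ for every real $y$ and every polynomial $Q$ of degree less than $t$.*

*Proof.* The polynomial $i\mapsto Q(yi^2/t^2)$ has degree less than $2t$. Its finite difference of order $2t$ therefore vanishes:
$$\sum_{i=-t}^t(-1)^i\binom{2t}{t+i}Q(yi^2/t^2)=0.$$
Take $\lambda_i=2(-1)^{i-1}\binom{2t}{t+i}/\binom{2t}t$. ∎

Give $[q]^I$ the uniform measure. For a function $\psi$ on it, write
$$\psi_S=\mathbb E[\psi\mid x_S],\qquad \psi^{=S}=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\psi_U.$$
The functions $\psi^{=S}$ are the Efron–Stein components of $\psi$. They are orthogonal and satisfy $\psi_S=\sum_{U\subseteq S}\psi^{=U}$. Moreover, $\psi^{=S}$ has mean zero in each coordinate of $S$.

Call $\psi$ *$K$-spread* if $0\le\psi\le2^K$ and $\psi_S\le2^{|S|}$ for all $S$, including $S=\emptyset$.

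**Lemma 2.** *There is an absolute constant $C_1\ge1$ with the following property. If $K\ge\max\{2,\log|I|\}$ and $\psi$ is $K$-spread, then $\sum_{|S|=d}\|\psi^{=S}\|_2^2\le(C_1K)^d$ for every $d$.*

*Proof.* We use Rosenthal's inequality in Hilbert space [22, Theorem 4.1]. For independent mean-zero random vectors $Y_i$ and $K\ge2$,
$$\Big(\mathbb E\big|\textstyle\sum_iY_i\big|^K\Big)^{1/K}\le C_0\sqrt K\Big(\sum_i\mathbb E|Y_i|^2\Big)^{1/2}+C_0K\Big(\sum_i\mathbb E|Y_i|^K\Big)^{1/K},$$
where $C_0$ is absolute.

Fix disjoint groups $I_1,\dots,I_d\subseteq I$. For $R\subseteq[d]$, let $\mathcal T_R$ be the family of sets consisting of one element from each $I_r$ with $r\in R$. Put $\varphi=\sum_{S\in\mathcal T_{[d]}}\psi^{=S}$. For $U\in\mathcal T_R$, put
$$V_U(x_U)^2=\sum_{S\in\mathcal T_{[d]\setminus R}}\mathbb E_{x_S}\big|\psi^{=U\cup S}(x_U,x_S)\big|^2.$$
We claim that
$$\|\varphi\|_K\le C_0^d\sum_{R\subseteq[d]}K^{(d+|R|)/2}\Big(\sum_{U\in\mathcal T_R}\mathbb EV_U^K\Big)^{1/K}.\tag{3}$$

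This holds for any Hilbert-valued summands that have mean zero in each of their coordinates, by induction on $d$. Condition on the coordinates outside $I_1$, and apply Rosenthal's inequality to $Y_i=\sum_{S\in\mathcal T_{[d]}:\,i\in S}\psi^{=S}$ for $i\in I_1$. Then take the $L^K$ norm over the other coordinates.

- The first term is the norm of a $(d-1)$-fold sum with values in the direct sum of the spaces $L^2(x_i)$. The induction hypothesis gives the terms of (3) with $1\notin R$.
- In the second term, apply the induction hypothesis for each $(i,x_i)$, and then the triangle inequality in $L^K$ over $(i,x_i)$. This gives the terms with $1\in R$.

Next, let $\Gamma=\max\{6,4C_0\}$. We show by induction on $d$ that $w:=\|\varphi\|_2\le(\Gamma\sqrt K)^d$ for every $K$-spread function and every choice of groups. The case $d=0$ says that $\mathbb E\psi\le1$. Suppose that $d\ge1$ and $w>(\Gamma\sqrt K)^d$.

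For $U'\subseteq U$, let $\psi^{U'}$ be obtained from $\psi$ by fixing $x_{U'}$ and averaging over $U\setminus U'$. Then $2^{-|U'|}\psi^{U'}$ is $K$-spread, and
$$\psi^{=U\cup S}(x_U,\cdot)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}(\psi^{U'})^{=S}.$$
For $R\ne\emptyset$, the induction hypothesis gives
$$V_U\le3^{|R|}(\Gamma\sqrt K)^{d-|R|}\le w\,\big(3/(\Gamma\sqrt K)\big)^{|R|}.$$
The final bound also holds for $R=\emptyset$, where $V_\emptyset=w$. Since $|\mathcal T_R|\le2^{K|R|}$, inequality (3) yields
$$\|\varphi\|_K\le w\,(C_0\sqrt K)^d(1+6/\Gamma)^d.$$

From $\mathbb E\psi\le1$ and $\psi\le2^K$ we get $\|\psi\|_{K/(K-1)}\le2$. By Hölder's inequality,
$$w^2=\mathbb E[\psi\varphi]\le2\|\varphi\|_K\le w\,(4C_0\sqrt K)^d,$$
which contradicts the assumption on $w$.

Finally, assign the coordinates to $d$ groups independently and uniformly. Each $d$-element set lies in $\mathcal T_{[d]}$ with probability $d!/d^d\ge e^{-d}$. The lemma follows with $C_1=e\Gamma^2$. ∎

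### C.2 Short ballots convey only low-order statistics

Let $I=[q]\times[s]$. A vector $x\in[q]^I$ describes a voter who approves the alternatives $(j,b,x_{j,b})$ for $(j,b)\in I$. A *key* is a pair $(\pi,z)\in[s]^q\times[q]^q$. It singles out the alternatives $a_j=(j,\pi_j,z_j)$.

Given a key and a distribution $\mu$ on subsets of $[q]$, a *$\mu$-voter* is generated as follows. Draw $Z\sim\mu$, set $x_{j,\pi_j}=z_j$ for $j\in Z$, and draw all other coordinates independently and uniformly.

**Lemma 3.** *Let $\ell\ge\max\{2,\log|I|\}$ be an integer, let $K=k+\ell$, and suppose that $s\ge4C_1K$. Let $\mu$ and $\mu'$ give the same probability to $\{Z\supseteq S\}$ whenever $|S|\le2\ell$. Fix any $k$-bit query. On average over a uniform key, the responses of a $\mu$-voter and a $\mu'$-voter have total variation distance at most $3\cdot2^{-\ell}$.*

*Proof.* **Refining the query.** Consider the inputs that give one response. While their unassigned part $Y$ has uniform measure at least $2^{-K}$, choose $J\subseteq I$ and $\xi\in[q]^J$ to maximize
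$$(q/2)^{|J|}\Pr_{x\in Y}[x_J=\xi].$$
Split off the piece $X=\{x\in Y:x_J=\xi\}$.

The maximum is at least $1$, by taking $J=\emptyset$, and it is at most $2^{K-|J|}$. So $|J|\le K$.

Let $\psi$ be the density of $x_{I\setminus J}$ for a uniform $x\in X$. Maximality gives $\psi_S\le2^{|S|}$. Also $|X|\ge q^{-|J|}|Y|$, which gives $\psi\le2^K$. Thus $\psi$ is $K$-spread.

Doing this for every response leaves measure at most $2^{k-K}=2^{-\ell}$ unassigned.

**Reversing the sampling.** The joint law of $(x,\pi,z)$ can also be generated in another order. Draw $x$ and $\pi$ uniformly and $Z\sim\mu$, all independently. Set $z_j=x_{j,\pi_j}$ for $j\in Z$, and draw the other $z_j$ uniformly.

The piece $X$ determines the response, and the law of $(X,\pi)$ does not depend on $\mu$. So it suffices to fix a piece and show that the conditional laws of $z$ under $\mu$ and $\mu'$ have distance at most $2\cdot2^{-\ell}$, on average over $\pi$.

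Let $E=\{j:(j,\pi_j)\in J\}$. Then $\Pr[|E|>\ell]\le(K/s)^\ell\le2^{-\ell}$. Suppose that $|E|\le\ell$.

By inclusion–exclusion, $\mu$ and $\mu'$ have equal marginals on any $2\ell$ coordinates. In particular, $Z\cap E$ has the same law under both, and we condition on it. Then $z_E$ has the same law under both and is independent of the rest of $z$. Writing $\pi(S)=\{(j,\pi_j):j\in S\}$, the rest of $z$ has density
$$\sum_{S\subseteq[q]\setminus E}\Pr[Z\supseteq S\mid Z\cap E]\;\psi^{=\pi(S)}(z_S).$$

The coefficients under $\mu$ and $\mu'$ agree when $|S|\le\ell$, and differ by at most $1$ otherwise. By orthogonality, the distance is at most
$$\Big(\sum_{S\subseteq[q]\setminus E,\ |S|>\ell}\|\psi^{=\pi(S)}\|_2^2\Big)^{1/2}.$$
A fixed $d$-element subset of $I\setminus J$ has the form $\pi(S)$ with probability at most $s^{-d}$. By Jensen's inequality and Lemma 2, the average of the last display is at most $\big(\sum_{d>\ell}(C_1K/s)^d\big)^{1/2}\le2^{-\ell}$. ∎

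### C.3 Proof of Theorem 5

Set
$$\ell=\lceil L\rceil+2,\qquad t=2\ell,\qquad q=\lceil513\alpha t^2\rceil,\qquad s=\lfloor m/q^2\rfloor.$$
It suffices to refute $s\ge4C_1(k+\ell)$. We use $q^2s$ alternatives as in Section C.2, and nobody approves the others.

**The population.** Let $y_i=i^2/(2t^2)$. A voter has type $0$ with probability $\gamma$, and type $i\in[t]$ with probability $\gamma|\lambda_i|/y_i$. Normalization gives
$$1/\gamma\le1+4t^2\sum_ii^{-2}\le8t^2.$$

Define distributions $\mu_0,\mu_1,\dots,\mu_q$ as follows.

- Under $\mu_0$, type $0$ has $Z=\emptyset$. Type $i$ includes each element of $[q]$ independently with probability $y_i$.
- Under $\mu_j$, only the treatment of element $j$ changes. Type $0$ always includes it. Type $i$ includes it with probability $y_i(1-\operatorname{sgn}\lambda_i)\in[0,1]$.

If $j\notin S$, then $\mu_j(Z\supseteq S)=\mu_0(Z\supseteq S)$. If $j\in S$ and $|S|\le t$, the difference is
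$$\gamma\Big(\mathbf 1[|S|=1]-\sum_i\lambda_iy_i^{|S|-1}\Big),$$
which is zero by Lemma 1.

**The rule misses the coalition.** Draw a uniform key, a uniform $j\in[q]$, and $n$ independent $\mu_j$-voters. With $\mu_0$-voters instead, the winner would be $a_j$ with probability at most $1/q$. Fix the random string and apply Lemma 3 to each voter. The voters are independent given the key and $j$, so the distances add, and
$$\mathbb E\,p(a_j)\le1/q+3n2^{-\ell}\le2/q.$$
Hence $p(a_j)\le4/q$ with probability at least $1/2$.

Let $G$ be the set of type-$0$ voters. They all approve $a_j$, and each approves any other given alternative with probability at most $1/q$. The assumption on $n$ makes $\gamma n/q$ at least a large constant times $L$. By Chernoff bounds, with probability at least $3/4$ we have $|G|\ge\gamma n/2$, and no alternative other than $a_j$ has more than $2\gamma n/q$ approvals in $G$.

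Fix an outcome with all these properties. Then
$$\sum_{i\in G}p(S_i)\le4|G|/q+2\gamma n/q\le8|G|/q.$$
So at least $\gamma n/4$ members of $G$ have $p(S_i)\le16/q$. Representativeness for this group gives $16/q\ge\gamma/(4\alpha)$. Thus $q\le512\alpha t^2$, a contradiction. ∎

## D The Lower Bound for Few Rounds

### D.1 The construction

Set
$$t=3(k+T+\lceil L\rceil+3),\qquad h=(6t)^T\lceil100\alpha\rceil,\qquad H=h^{11},\qquad\varepsilon=1/h.$$
Let $\rho_{T+1}=H$, and let $\rho_l=\rho_{l+1}^7$ for $l\in[T]$. Put $\sigma=\rho_1^{-2}$, $y_l=\sigma\rho_l$ and $\kappa=1/y_{T+1}$.

We will show that no $\alpha$-representative rule exists if $m\ge\rho_1^6=h^{66\cdot7^T}$. This proves Theorem 6, because $\log h=O\big(T\log(2T)\log(\alpha(k+L))\big)$ and $7^TT\log(2T)=O(8^T)$.

So assume that $m\ge\rho_1^6$. We use a chain $\theta=(D_0,\dots,D_{T+1})$ with sizes
$$|D_l|=\rho_{l+1}^4/\sigma\quad(0\le l\le T),\qquad|D_{T+1}|=\kappa.$$
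The set $D_0\subseteq A$ is fixed. Each later set is a uniformly random subset of its predecessor.

Let $B(u)$ be the law of a random set that contains each $a$ independently with probability $u_a$. Write $B(D,y)$ when $u=y\mathbf 1_D$.

For signed measures $\mu,\nu$ on sets, let $\mu\vee\nu$ be the image of $\mu\times\nu$ under union. This operation is bilinear, associative and commutative. It maps product distributions to product distributions, and it is submultiplicative for the $\ell_1$ norm $\|\cdot\|$.

Put $N_l=B(D_{l-1},\sigma)$ and $B_{l,i}=B(D_l,y_li^2/t^2)$. Start from $\mu_{T+1}=B(D_{T+1},1/\kappa)$. For $l=T,\dots,1$, define
$$\tau_{l,i}=\frac\varepsilon tB_{l,i}-(1-\varepsilon)\lambda_i\big(B_{l,i}\vee\mu_{l+1}-B_{l,i}\big),$$
$$\mu_l=N_l\vee\Big((1-\varepsilon)\mu_{l+1}+\sum_{i=1}^t\tau_{l,i}\Big).\tag{4}$$

Each $\tau_{l,i}$ has total mass $\varepsilon/t$, and each $\mu_l$ has total mass $1$. By downward induction, $\mu_l$ is a finite combination
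$$\mu_l=\sum_uc_uB(u),\qquad\sum_u|c_u|\le(6t)^{T+1-l}\le h,\qquad u\le2y_l\mathbf 1_{D_{l-1}}.\tag{5}$$
Indeed, each step multiplies $\sum|c_u|$ by at most $4t+2$, and $\sigma+y_l+2y_{l+1}\le2y_l$.

The measure $\mu_1$ may have negative entries. We first show that they are negligible. Let $O_\theta=N_1\vee\dots\vee N_T\vee\mu_{T+1}$.

**Lemma 4.** *There is a probability distribution $P_\theta\ge(1-\varepsilon)^TO_\theta$ on subsets of $D_0$ with $\|P_\theta-\mu_1\|\le2^{-t}$.*

*Proof.* Fix $l$ and $i$, and let $y=y_li^2/t^2\ge y_l/h^2$. For a component $B(u)$ of $\mu_{l+1}$, the density of $B_{l,i}\vee B(u)$ with respect to $B_{l,i}$ is
$$\Lambda_u=\prod_{a\in D_l}(1+\xi_a),\qquad\xi_a=u_a(x_a/y-1),$$
where $x_a$ indicates membership. Under $B_{l,i}$, the $\xi_a$ are independent with mean zero. They satisfy $|\xi_a|\le u_a/y$ and $\mathbb E\xi_a^2\le u_a^2/y$.

Let $r=h^4$. By (5),
$$\|u\|_2^2\le4|D_l|y_{l+1}^2\le4y_l/H,\qquad u_a\le2y_l/H^6.$$
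Hence $r^2\|u\|_2^2/y\le1/4$ and $|\xi_a|\le1/(4r)$. In this range, Taylor's theorem gives $(1+\xi)^{\pm r}\le1\pm r\xi+2r^2\xi^2$. It follows that $\mathbb E\Lambda_u^{\pm r}\le e^{1/2}\le2$. With $\eta=h^{-3}$,
$$\mathbb E\,(|\Lambda_u-1|-\eta)_+\le(1+\eta)^{1-r}\,\mathbb E[\Lambda_u^r+\Lambda_u^{-r}]\le8\cdot2^{-h}.$$

The density of $\tau_{l,i}$ with respect to $B_{l,i}$ is
$$\frac\varepsilon t-(1-\varepsilon)\lambda_i\sum_uc_u(\Lambda_u-1)\ \ge\ \frac\varepsilon t-2h\eta-2\sum_u|c_u|\,(|\Lambda_u-1|-\eta)_+.$$
Since $\varepsilon/t\ge2h\eta$, the negative part of $\tau_{l,i}$ has mass at most $16h2^{-h}$.

Unrolling (4) gives
$$\mu_1=(1-\varepsilon)^TO_\theta+\sum_{l,i}(1-\varepsilon)^{l-1}N_1\vee\dots\vee N_l\vee\tau_{l,i}.$$
To obtain $P_\theta$, replace each $\tau_{l,i}$ in this sum by its positive part, rescaled to mass $\varepsilon/t$. The total change is at most $32Tth2^{-h}\le2^{-t}$. ∎

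Let $P^l=\mathbb E[P_\theta\mid D_0,\dots,D_l]$ and $\delta=2^{2-t}$. Both $P_\theta$ and $P^l$ have full support on the subsets of $D_0$, because $O_\theta$ does. The next lemma says that a question chosen without knowing $D_l$ cannot see past $D_l$.

**Lemma 5.** *Fix $l\in[T]$, the sets $D_0,\dots,D_{l-1}$, and a family $F$ of subsets of $D_0$. Over the rest of the chain, $\mathbb E\,|P_\theta(F)-P^l(F)|\le\delta$.*

*Proof.* Let $\Delta_l=B(D_l,0)-\sum_i\lambda_iB_{l,i}$. The bracket in (4) equals $(1-\varepsilon)\Delta_l\vee\mu_{l+1}$ plus a measure that depends only on $D_l$. Applying this to the first $l$ levels gives
$$\mu_1=\mu^{\le l}+M\vee N_l\vee\nu.$$
Here $\mu^{\le l}$ depends only on $D_0,\dots,D_l$, and
$$\nu=\Delta_l\vee\mu_{l+1},\qquad M=(1-\varepsilon)^l\bigvee_{j<l}(N_j\vee\Delta_j).$$
An empty join is the point mass at $\emptyset$. The conditioning fixes $M$, and $\|M\|\le(2t+1)^{l-1}\le h$.

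By (5), $\nu$ is a combination of product distributions on subsets of $D_l$. Their marginals are at most $2y_l$, and their coefficients have absolute sum at most $h$. Hence
$$|\nu(Z\supseteq S)|\le h(2y_l)^{|S|}\,\mathbf 1[S\subseteq D_l].$$
Moreover, $(B(D_l,y)\vee\mu_{l+1})(Z\supseteq S)$ is a polynomial in $y$ of degree at most $|S|$. By Lemma 1, $\nu(Z\supseteq S)=0$ whenever $|S|<t$.

For $X\subseteq D_{l-1}$, let $\phi(X)=M(\{Y:X\cup Y\in F\})$. This function is fixed by the conditioning, and $|\phi|\le h$. Expand it in the basis
$$\chi_S=\prod_{a\in S}\frac{x_a-\sigma}{\sqrt{\sigma(1-\sigma)}},$$
which is orthonormal under $N_l$. Parseval's identity gives $\sum_S\hat\phi(S)^2\le h^2$. Since
$$\mathbb E_{X\sim N_l}\,\chi_S(X\cup Z)=\mathbf 1[Z\supseteq S]\Big(\frac{1-\sigma}\sigma\Big)^{|S|/2},$$
we obtain
$$|(M\vee N_l\vee\nu)(F)|\le h\sum_{S\subseteq D_l,\ |S|\ge t}|\hat\phi(S)|\,(2y_l/\sqrt\sigma)^{|S|}.$$

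Now $\Pr[S\subseteq D_l]\le(|D_l|/|D_{l-1}|)^{|S|}$, and there are at most $|D_{l-1}|^d$ sets $S$ of size $d$. By Cauchy–Schwarz, the expectation of the last display is at most
$$h^2\bigg(\sum_{d\ge t}\Big(\frac{4y_l^2|D_l|^2}{\sigma|D_{l-1}|}\Big)^d\bigg)^{1/2}=h^2\Big(\sum_{d\ge t}(4\rho_{l+1}^{-6})^d\Big)^{1/2}\le2^{-t}.$$

Together with Lemma 4, this gives $\mathbb E|P_\theta(F)-\mu^{\le l}(F)|\le2^{1-t}$. By conditional Jensen, the same bound holds with $P^l$ in place of $P_\theta$. The triangle inequality completes the proof. ∎

### D.2 One level per round

Draw $\theta$, and then draw $n$ approval sets independently from $P_\theta$. A voter whose set is empty is treated as approving all of $A$.

**Lemma 6.** *The winner of a $T$-round rule with budget $k$ lies in $D_{T+1}$ with probability at most $2H^{-5}$.*

*Proof.* Fix the random string. Before round $l$, let $F_i$ be the family of sets consistent with voter $i$'s responses so far. Let $F_{i,z}\subseteq F_i$ consist of the sets that give response $z$ to her next query. In the *real* process, given $\theta$ and the history, the voters respond independently with probabilities $P_\theta(F_{i,z})/P_\theta(F_i)$.

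Define a *simulated* process that draws $\theta$ in the same way, but uses the probabilities $P^l(F_{i,z})/P^l(F_i)$ in round $l$. Given $D_0,\dots,D_l$, its first $l$ rounds are independent of the rest of the chain.

Let $e_l$ be the total variation distance between the two joint laws of $\theta$ and the first $l$ rounds, so that $e_0=0$. Given $\theta$ and the history, the two laws of round $l$ have distance at most
$$\sum_i\frac{\sum_z|P_\theta(F_{i,z})-P^l(F_{i,z})|}{P_\theta(F_i)}.$$
Put $\beta=\delta^{1/3}$. This distance is at most $\beta$ unless one of two events occurs.

- Some denominator is less than $\beta$. By (2), this has real probability at most $n2^k\beta$.
- The numerators sum to more than $\beta^2$. In the simulated process, Lemma 5 applies conditionally on $D_0,\dots,D_{l-1}$ and the history. Markov's inequality bounds the simulated probability by $n2^k\delta/\beta^2=n2^k\beta$. The real probability is larger by at most $e_{l-1}$.

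Hence $e_l\le2e_{l-1}+3n2^k\beta$. By the choice of $t$, this gives $e_T\le3n2^{k+T}\beta\le1/m$.

In the simulated process, the winner is independent of $D_{T+1}$ given $D_0,\dots,D_T$. It therefore lies in $D_{T+1}$ with probability at most $\kappa/|D_T|=H^{-5}$. Finally, $1/m\le H^{-5}$. ∎

### D.3 Proof of Theorem 6

Write $W=D_{T+1}$. By Lemma 4, we may generate each voter by declaring her *ordinary* with probability $(1-\varepsilon)^T\ge0.99$, in which case her set is drawn from $O_\theta$. Such a set contains

- any given alternative outside $W$ with probability at most $T\sigma\le1/(h\kappa)$;
- any given member of $W$ with probability at most $2/\kappa$;
- some member of $W$ with probability at least $1-1/e$.

We have $n/(h\kappa)\ge m/\rho_1^2\ge m^{2/3}$. By Chernoff bounds, the following hold together with probability at least $3/4$:

- each alternative outside $W$ lies in at most $2n/(h\kappa)$ ordinary voters' sets;
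- each member of $W$ lies in at most $4n/\kappa$ ordinary voters' sets;
- at least $n/2$ ordinary voters' sets meet $W$.

By Lemma 6 and Markov's inequality, $p(W)\le1/h$ with probability at least $1/2$. Fix an outcome with all four properties. Let $G$ consist of the ordinary voters whose sets meet $W$. Then
$$\sum_{i\in G}p(S_i)\le\frac1h\cdot\frac{4n}\kappa+\frac{2n}{h\kappa}=\frac{6n}{h\kappa}.$$

Since $|G|\ge n/2$, at least $n/4$ members of $G$ have $p(S_i)\le24/(h\kappa)$. At least $n/(4\kappa)$ of them approve the same member of $W$. Representativeness for this group requires
$$\frac{24}{h\kappa}\ge\frac1{4\alpha\kappa},$$
that is, $h\le96\alpha$. This contradicts the choice of $h$. ∎
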